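# The Mutual Fund Theorem via Iterated Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterise the Brownian markets in which the mutual fund theorem holds for agents who care about the joint law of finitely many payments. The market may be incomplete and its coefficients may be random. We assume unconstrained portfolios, non-negative wealth, an integrable interest rate, and a square-integrable Sharpe ratio that does not vanish. The condition is that all iterated forecasts of the numéraire portfolio covary with the stocks in proportion to their excess returns. When it holds, every feasible payment plan is a limit in law of plans that use only the bank account and the numéraire portfolio. Every lower semicontinuous law-invariant criterion, concave or not, then keeps its value, and a risk-averse agent who has an optimal plan has one of this kind. When it fails, some expected utility maximiser arbitrarily close to the logarithmic one strictly prefers to trade outside the fund. Weak completeness is not required, and no fixed number of iterations decides the condition. For a single payment at one fixed date the condition is sufficient but not necessary.

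**Key Words.** Mutual fund theorem, continuous time, incomplete market, stochastic opportunity set, law-invariant preference, numéraire portfolio, prediction process.

## 1 Introduction

A mutual fund theorem asserts that one risky portfolio, together with the bank account, serves all agents. For one period, Ross (1978) found the exact condition on returns: the risks left over by the fund must have mean zero given the return of the fund. In continuous time, Merton (1971) proved separation for deterministic coefficients, and Merton (1973) showed that random coefficients generally call for further funds. Khanna and Kulldorff (1999) extended the deterministic result to non-concave utilities with consumption. He and Zhou (2011, Theorem 5) proved it for their quantile model, which includes probability distortions, and identified the fund as the numéraire portfolio $N$. Their theorem also requires deterministic coefficients.

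With random coefficients several sufficient conditions are known. Dokuchaev and Haussmann (2001) assume that the integrated squared Sharpe ratio is non-random. Dokuchaev (2014) assumes that the coefficients are independent of the noise driving the stocks, and obtains equality of values for general utilities; see Dokuchaev (2011) for factor models. Nielsen and Vassalou (2006) single out the interest rate and the Sharpe ratio as the quantities that agents need to hedge. Bernard and Sturm (2022) carry the cost-efficiency argument behind the quantile model over to incomplete markets, for agents who favour diversification.

The closest work is Schachermayer, Sîrbu and Taflin (2009). Extending Chamberlain (1988), they prove separation for expected utility of terminal wealth when all bounded options on $N_T$ can be replicated with one fund. They prove the converse under *weak completeness*, which says that these options can be replicated in the full market. They also point out that, without weak completeness, their condition is not necessary.

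This paper gives a necessary and sufficient condition that involves no replicability. Start with the path of $N$, add all forecasts of it, then all forecasts of those forecasts, and so on. The condition is that the covariations of each such forecast with the stock returns are proportional to the excess returns. Under Assumptions 1 and 2 below, Theorem 1 shows that this is equivalent to separation in law for all plans with finitely many payments. It is also equivalent to separation for nearly logarithmic agents alone. These agents may have several deterministic payment dates, or a single payment at a two-valued random horizon determined by the forecasts.

The converse is the harder direction. A law-invariant agent cannot refer to the state of the market in her utility function, so it is not evident that she should react to forecasts of high order. We construct agents who record a forecast in the ratio of two payments. Their first-order conditions give a family of identities, from which the condition is extracted by means of quadratic covariations.

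Several ingredients are borrowed. Conditioning on the fund is Ross's idea. Iterated forecasts go back to the prediction process used by Aldous (1981) and to the adapted distributions of Hoover and Keisler (1984); see also Beiglböck et al. (2023). Gambling just before a payment date is familiar from non-concave utility maximisation; see the discussion in Qian and Yang (2023). The expansion of a fixed point over trees is a classical device.

The scope differs from that of He and Zhou's theorem in three respects. We do not impose cone constraints, and we allow the fund to be sold short. We require a non-vanishing Sharpe ratio and non-negative wealth. For agents who are not risk-averse we prove equality of values under lower semicontinuity, and do not claim that each optimal plan is financed by the fund.

Section 2 describes the market and states the condition. Section 3 proves sufficiency and gives a criterion for checking the condition. Section 4 contains the argument for necessity. The theorem and three examples are in Section 5, and Section 6 closes the paper.

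## 2 Formulation

### 2.1 The market

Let $(\mathcal F_t)_{0\le t\le T}$ be the augmented filtration of a $d$-dimensional Brownian motion $W$, and write $E_t=E[\,\cdot\mid\mathcal F_t]$. All martingales are taken continuous, and all $\sigma$-fields contain the null sets. There is a bank account with interest rate $r$, and there are $m$ stocks with
$$\frac{dS_i}{S_i}=(r+\mu_i)\,dt+\sum_{j=1}^d\sigma_{ij}\,dW^j .$$
The coefficients are progressively measurable and such that these equations make sense. Let $L_t=\sigma_t^\top\mathbb R^m$. The next two assumptions are in force throughout.

**Assumption 1** *There is a progressively measurable $\theta$ with $\theta_t\in L_t$ and $\sigma_t\theta_t=\mu_t$, and $E\int_0^T(|r_t|+|\theta_t|^2)\,dt<\infty$.*

**Assumption 2** *$\theta_t\ne0$ for almost every $(t,\omega)$.*

Thus $|\theta|$ is the maximal Sharpe ratio. The *fund* is the numéraire portfolio $N=e^X$, where
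$$X=A+M,\qquad A_t=\int_0^t\big(r+\tfrac12|\theta|^2\big)\,ds,\qquad M_t=\int_0^t\theta^\top dW .$$
It is driven by the Brownian motion $B=\int|\theta|^{-1}dM$.

### 2.2 Payment plans

Fix dates $t_1,\dots,t_k\in(0,T]$, not necessarily distinct. A *plan* is a vector $c=(c_1,\dots,c_k)$ in which $c_i\ge0$ is $\mathcal F_{t_i}$-measurable. It is *feasible from $x>0$* if there is a portfolio $\pi$, with $\int_0^T|\sigma^\top\pi|^2dt<\infty$ a.s., whose wealth
$$V_t=x+\int_0^t(rV+\pi^\top\mu)\,ds+\int_0^t\pi^\top\sigma\,dW-\sum_{t_i\le t}c_i$$
stays non-negative. It is a *fund plan from $x$* if this can be done with the bank account and $N$ alone, that is, with $\sigma^\top\pi\in\mathbb R\theta$. A terminal cash flow is the case $k=1$, $t_1=T$.

We measure payments in units of the fund and write $\gamma_i=c_i/N_{t_i}$. Let $\mathcal Z(x)$ be the set of non-negative processes $x+\int\phi^\top dW$ with $\phi_t\in L_t$. Let $\mathcal Z_N(x)$ be the subset of those of the form $x+\int\alpha\,dB$. Put
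$$\mathcal C(x)=\{\xi\ge0:\ \xi\le Z_T\text{ for some }Z\in\mathcal Z(x)\},$$
and define $\mathcal C_N(x)$ in the same way from $\mathcal Z_N(x)$.

**Lemma 1** *A plan is feasible from $x$ if and only if $\sum_i\gamma_i\in\mathcal C(x)$. It is a fund plan from $x$ if and only if $\sum_i\gamma_i\in\mathcal C_N(x)$. Both sets are convex and closed in probability, and their elements have mean at most $x$.*

**Proof** By Itô's formula, $Z_t=V_t/N_t+\sum_{t_i\le t}\gamma_i$ equals $x+\int_0^t\phi^\top dW$ with $\phi=(\sigma^\top\pi-V\theta)/N$. This gives necessity. Conversely, each $Z\in\mathcal Z(x)$ is a supermartingale, so $Z_T\ge\sum_i\gamma_i$ implies
$$Z_t\ge\sum_iE_t\gamma_i\ge\sum_{t_i\le t}\gamma_i .\tag{1}$$
The same formulas then define $V\ge0$ and $\pi$.

For closedness we use Kramkov and Schachermayer (1999, Proposition 3.1). In a market with an equivalent local martingale measure, the non-negative claims dominated by a non-negative wealth process starting from $x$ form a convex set that is closed in probability. We apply this to the martingale $B$, and to the integral against $W$ of the orthogonal projection onto $L$. ∎

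### 2.3 Forecasts of the fund

For $\xi\in L^2$, write its *forecast* as $F^\xi_t=E_t\xi=E\xi+\int_0^t\psi^\top dW$. The vector $\sigma\psi$ lists the covariation rates of $F^\xi$ with the stock returns. We call $\xi$ *aligned* if $\sigma_t\psi_t$ is a scalar multiple of $\mu_t$ for almost every $(t,\omega)$.

Let $\mathcal Y$ be the set of bounded martingales $Y=\int\phi^\top dW$ with $\phi_t\in L_t\cap\theta_t^\perp$. These are the traded risks that carry no premium. They satisfy $\langle Y,M\rangle=\langle Y,B\rangle=0$.

**Lemma 2** *For $\xi\in L^2$ the following are equivalent: $\xi$ is aligned; $\langle F^\xi,Y\rangle\equiv0$ for all $Y\in\mathcal Y$; $E[\xi Y_T]=0$ for all $Y\in\mathcal Y$. In particular, the aligned variables form a closed subspace of $L^2$.*

**Proof** Let $\phi$ be the projection of $\psi$ onto $L\cap\theta^\perp$. Since $\ker\sigma=L^\perp$, alignment means $\phi=0$. So the first property implies the second, which implies the third. Testing the third against $\int\phi^\top dW$, stopped on leaving $[-K,K]$, and letting $K\to\infty$ gives $\phi=0$. ∎

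Call a $\sigma$-field $\mathcal A\subset\mathcal F_T$ *stable* if every $E_t$ maps $L^2(\mathcal A)$ into itself. Define
$$\mathcal H_0=\sigma(N_t:t\le T),\qquad \mathcal H_{j+1}=\sigma\big(E_t\xi:\ \xi\in L^2(\mathcal H_j),\ t\le T\big),\qquad \mathcal H=\bigvee_j\mathcal H_j .$$
The union of the increasing spaces $L^2(\mathcal H_j)$ is dense in $L^2(\mathcal H)$. Hence $\mathcal H$ is the smallest stable $\sigma$-field containing $\mathcal H_0$.

**Condition (A)** *Every $\xi\in L^2(\mathcal H)$ is aligned. Equivalently, $E[Y_T\mid\mathcal H]=0$ for every $Y\in\mathcal Y$.*

The second form is the dynamic counterpart of Ross's condition. Below, a process is called $\mathcal A$-measurable if all its values are.

**Lemma 3** *Let $\mathcal A$ be stable.*

(i) *$E[\,\cdot\mid\mathcal A]$ commutes with every $E_t$. It therefore preserves adaptedness and the martingale property.*

(ii) *If $\langle M\rangle$ is $\mathcal A$-measurable, then $M$ is $\mathcal A$-measurable if and only if $B$ is.*

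(iii) *The processes $A$, $M$ and $B$ are $\mathcal H$-measurable.*

**Proof** A self-adjoint operator commutes with the projection onto a closed invariant subspace, which gives (i). In (ii), the left derivative of $\langle M\rangle$ provides a version of $|\theta|$ that is predictable for $(\mathcal A\cap\mathcal F_t)$. The claim follows from $dM=|\theta|\,dB$.

For (iii), along partitions $(s_j)$ of $[0,t]$ with mesh tending to zero,
$$\sum_jE_{s_j}\big[X_{s_{j+1}}-X_{s_j}\big]\to A_t\quad\text{in }L^1.\tag{2}$$
This is clear if the density of $A$ is bounded and continuous. It extends by approximation, because both sides are contractions of the density from $L^1(dt\otimes P)$ to $L^1$. So $A$ is $\mathcal H$-measurable, and then so are $M$, $\langle M\rangle$ and $B$. ∎

## 3 Sufficiency

### 3.1 Averaging over the residual risks

**Proposition 1** *Suppose (A) holds. If $c$ is feasible from $x$, then $E[c\mid\mathcal H]$ is a fund plan from $x$.*

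**Proof** We first show that, whenever $\phi_t\in L_t$ and $E\int_0^T|\phi|^2dt<\infty$,
$$E\Big[\int_0^T\phi^\top dW\,\Big|\,\mathcal H\Big]=\int_0^T\bar\alpha\,dB\quad\text{for some }\bar\alpha\text{ with }E\int_0^T\bar\alpha^2dt<\infty.\tag{3}$$
Split the integral into $\int\alpha\,dB$ and a remainder with integrand in $L\cap\theta^\perp$. The remainder is an $L^2$ limit of elements of $\mathcal Y$, so its conditional mean vanishes. For simple $\alpha$, Lemma 3 gives $E[\int\alpha\,dB\mid\mathcal H]=\int E[\alpha_t\mid\mathcal H]\,dB$. Square-integrable integrals against $B$ form a closed subspace of $L^2$, so (3) follows.

Now let $\xi=\sum_i\gamma_i\le Z_T$ with $Z\in\mathcal Z(x)$. For $K>x$ let $\tau$ be the first time $Z$ reaches $K$, capped at $T$. Then $\xi\wedge K\le Z_\tau$, so (3) gives $E[\xi\wedge K\mid\mathcal H]\in\mathcal C_N(x)$. By closedness, $E[\xi\mid\mathcal H]\in\mathcal C_N(x)$. Finally, $E[c_i\mid\mathcal H]=N_{t_i}E[\gamma_i\mid\mathcal H]$ is $\mathcal F_{t_i}$-measurable by Lemma 3. ∎

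### 3.2 Restoring the law

An agent who likes risk may value the randomness that averaging removes. She can recreate it by short gambles on the fund.

**Proposition 2** *Suppose (A) holds. Let $c$ be feasible from $x$, and let $\beta$ be an $\mathcal H$-measurable random vector. There are fund plans $c^n$ from $x$, with the same dates, such that $(c^n,\beta)\to(c,\beta)$ in law.*

**Proof** Let $s_1<\dots<s_\nu$ be the distinct dates and $s_0=0$. In this proof $\gamma_i$ is the vector of payments due at $s_i$, in units of the fund, and $\|\gamma_i\|$ is their sum. After appending $N_{s_1},\dots,N_{s_\nu}$ to $\beta$, it is enough to approximate $(\gamma,\beta)$. Weak convergence is metrisable, so we may first replace $\gamma$ by a plan close to it in probability.

*Step 1: finitely many values.* Let $Z\in\mathcal Z(x)$ finance the plan. Stop $Z$ at a high level and cancel all later payments. This changes the plan with small probability and, by (1), keeps it feasible. So we may assume that $Z$ is bounded.

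Put $R_i=Z_{s_i}-\sum_{j\le i}\|\gamma_j\|\ge0$. For $h>0$ let $y_0=x+\nu h$, and for $i\ge1$ let $y_i$ be $R_i+(\nu-i)h$ rounded up to $h\mathbb Z$. Round the payments down to $h\mathbb Z$, and multiply everything by $x/(x+\nu h)$. As $h$ is arbitrary, we may assume that $\gamma_i$ and $y_i\ge0$ take finitely many values, that $y_0=x$, and that
$$\|\gamma_i\|+y_i\le y_{i-1}+G_i .\tag{4}$$
Here $G_i$ is the increment over $[s_{i-1},s_i]$ of a bounded martingale with integrand in $L$.

*Step 2: a fund strategy at each node.* A *node* $a$ of level $i$ is a possible value of $(\gamma_j,y_j)_{1\le j\le i}$. Level $0$ has a single node. Let $\Omega_a\in\mathcal F_{s_i}$ be the corresponding event, and let $y_a$ and $z_a$ be the values of $y_i$ and $\|\gamma_i\|+y_i$ on it. By Lemma 3, $\Pi_a=P(\Omega_a\mid\mathcal H)$ is $\mathcal F_{s_i}$-measurable.

Let $a$ have level $i-1$, and let $b$ run over its children. Put $p_b=\mathbf 1_{\{\Pi_a>0\}}\Pi_b/\Pi_a$, so that $\Pi_b=p_b\Pi_a$ and $\sum_bp_b\le1$. Multiply (4) by $\mathbf 1_{\Omega_a}$ and condition on $\mathcal H$. By (3) and Lemma 3(i),
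$$\sum_bz_b\Pi_b\le y_a\Pi_a+\int_{s_{i-1}}^{s_i}\alpha^a\,dB$$
for a square-integrable $\alpha^a$. Apply $E_t$ and divide by $\Pi_a$ where it is positive. This gives
$$0\le\sum_bz_b\,E_tp_b\le V^a_t:=y_a+\int_{s_{i-1}}^t\frac{\mathbf 1_{\{\Pi_a>0\}}}{\Pi_a}\,\alpha^a\,dB,\qquad s_{i-1}\le t\le s_i.\tag{5}$$

*Step 3: the gambles.* Take $1/n$ smaller than every $s_i-s_{i-1}$. Suppose that at time $s_{i-1}$ the agent is at node $a$ and holds at least $y_a$ units. Write $s=s_i$. She follows $V^a$ until $s-1/n$ and keeps any surplus in the fund. She then marks off consecutive subintervals $I_b$ of $(0,1)$ with lengths $E_{s-1/n}p_b$.

With $\Phi$ the standard normal distribution function, $\Xi=\Phi(\sqrt n(B_s-B_{s-1/n}))$ is uniform and independent of $\mathcal F_{s-1/n}$. On $[s-1/n,s]$ the forecast of the claim $\sum_bz_b\mathbf 1_{\{\Xi\in I_b\}}$ is non-negative and is a stochastic integral against $B$. It starts from $\sum_bz_bE_{s-1/n}p_b$, which she can afford by (5). She replicates this claim. If $\Xi\in I_b$, she moves to $b$, takes the payments prescribed there, and retains at least $y_b$. If $\Xi$ lies in no $I_b$, she takes no more payments. This defines a fund plan $\gamma^n$ from $x$.

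*Step 4: convergence.* Let $\Omega^n_b$ be the event that she visits $b$. We claim that
$$E[\zeta\mathbf 1_{\Omega^n_b}]\to E[\zeta\Pi_b]\quad\text{for every bounded }\zeta.\tag{6}$$
This is trivial at level $0$. Suppose it holds for the parent $a$ of $b$. By the continuity of martingales and the independence of $\Xi$,
$$E[\zeta\mathbf 1_{\Omega^n_b}]=E\big[(E_{s-1/n}\zeta)(E_{s-1/n}p_b)\mathbf 1_{\Omega^n_a}\big]+o(1)=E\big[(E_s\zeta)\,p_b\mathbf 1_{\Omega^n_a}\big]+o(1).$$
The last expression tends to $E[(E_s\zeta)p_b\Pi_a]=E[\zeta\Pi_b]$, which proves (6).

For $\zeta=f(\beta)$ the limit in (6) is $E[f(\beta)\mathbf 1_{\Omega_b}]$. A node of level $\nu$ determines all payments, and the events $\Omega_b$ of that level have total probability one. Hence $(\gamma^n,\beta)\to(\gamma,\beta)$ in law. ∎

### 3.3 A criterion in terms of the opportunity set

The path of the fund itself can be left out when checking (A). It is enough to follow the interest rate, the Sharpe ratio, their forecasts, and the covariations of those forecasts with the fund. This fact is also the last step in the proof of necessity.

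**Proposition 3** *Condition (A) holds if and only if there is a stable $\sigma$-field $\mathcal I$ such that*

(a) *$A$ and $\langle M\rangle$ are $\mathcal I$-measurable;*

(b) *$\langle F^\xi,M\rangle$ is $\mathcal I$-measurable for every $\xi\in L^2(\mathcal I)$;*

(c) *every $\xi\in L^2(\mathcal I)$ is aligned.*

**Proof** If (A) holds, take $\mathcal I=\mathcal H$. Conversely, given $\mathcal I$, define the martingales $B'_t=E[B_t\mid\mathcal I]$ and $B''=B-B'$.

Let $F=F^\xi$ with $\xi\in L^2(\mathcal I)$. By (a) and (b), $\langle F,B\rangle=\int|\theta|^{-1}d\langle F,M\rangle$ is $\mathcal I$-measurable. Conditioning the martingale $FB-\langle F,B\rangle$ on $\mathcal I$ shows that $FB'-\langle F,B\rangle$ is a martingale. Therefore
$$\langle F^\xi,B''\rangle=0\quad\text{for all }\xi\in L^2(\mathcal I).\tag{7}$$
In particular $\langle B',B''\rangle=0$ and $\langle B'\rangle_t+\langle B''\rangle_t=t$.

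For a deterministic step function $\lambda$, let $\mathcal E,\mathcal E',\mathcal E''$ be the stochastic exponentials of the integrals of $\lambda$ against $B,B',B''$. They have moments of all orders, and $\mathcal E=\mathcal E'\mathcal E''$. Let $\xi$ be bounded and $\mathcal I$-measurable, and let $F$ now be the forecast of $\xi\mathcal E'_T\in L^2(\mathcal I)$. By (7), $F\mathcal E''$ is a martingale, so
$$E_t[\xi\mathcal E_T]=F_t\,\mathcal E''_t .$$
This process is measurable for $\mathcal J=\mathcal I\vee\sigma(B)$. Its bracket with any $Y\in\mathcal Y$ vanishes, because $\langle F,Y\rangle=\langle B',Y\rangle=0$ by (c), and $\langle B,Y\rangle=0$.

The variables $\xi\mathcal E_T$ span a dense subspace of $L^2(\mathcal J)$. Hence $\mathcal J$ is stable and all of $L^2(\mathcal J)$ is aligned. By (a) and Lemma 3(ii), $N$ is $\mathcal J$-measurable. So $\mathcal H\subset\mathcal J$, and (A) follows. ∎

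## 4 Necessity

### 4.1 Nearly logarithmic agents

For $g\in C^2_b(\mathbb R^k)$ let $\|g\|=\sup(|g|+|\nabla g|+\|\nabla^2g\|)$, with Euclidean and operator norms. When $\|g\|\le1/4$, define
$$U_g(c)=\sum_{i=1}^k\log c_i+g(\ell),\qquad \ell=(\log c_1,\dots,\log c_k),$$
with $U_g=-\infty$ if some $c_i=0$. We have $c_i\partial_iU_g=1+\partial_ig$ and $c_ic_j\partial_{ij}U_g=\partial_{ij}g-\mathbf 1_{\{i=j\}}(1+\partial_ig)$. So $U_g$ is strictly increasing and strictly concave.

The *$g$-agent* maximises $EU_g(c)$ over the plans feasible from $x$. Up to the finite constant $\sum_iEX_{t_i}$, her objective is
$$\Psi_{\mathbf t}(\gamma)=E\Big[\sum_i\log\gamma_i+g(\ell)\Big],\qquad \ell_i=\log\gamma_i+X_{t_i}.$$
Let $\Psi^*(\mathbf t)$ and $\Psi^*_N(\mathbf t)$ be its suprema over feasible plans and over fund plans. In the next lemma, when $k=1$, the date may also be a stopping time with finitely many values.

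**Lemma 4** *The $g$-agent has a unique optimal plan, and it is a fund plan if and only if $\Psi^*=\Psi^*_N$. This plan has the following properties.*

(i) *If $x=k$, then $E\sum_i(\gamma_i-1-\log\gamma_i)\le2\sup|g|$.*

(ii) *If $t_i=t_j=t$, then $c_i/c_j=\big(1+E_t\partial_ig(\ell)\big)\big/\big(1+E_t\partial_jg(\ell)\big)$.*

(iii) *If it is a fund plan, then $\sum_iE[\partial_ig(\ell)\,Y_{t_i}]=0$ for every $Y\in\mathcal Y$.*

**Proof** A non-negative sequence bounded in $L^1$ has forward convex combinations that converge a.s. (Delbaen and Schachermayer 1994, Lemma A1.1). Apply this to a maximising sequence of vectors $\gamma$. By concavity the new sequence is still maximising, and by Lemma 1 its limit is feasible. The positive parts of the $\log\gamma_i$ are uniformly integrable, so the limit is optimal by Fatou's lemma. The same argument applies to fund plans. Strict concavity gives uniqueness, and the first assertion follows.

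For (i), compare with the plan $\gamma_i\equiv1$ and use $E\sum_i\gamma_i\le k$. For (ii), transfer $\varepsilon\zeta(c_i\wedge c_j)$ from $c_j$ to $c_i$, where $\zeta$ is bounded and $\mathcal F_t$-measurable. This is feasible for small $\varepsilon$ of either sign, and differentiating at $\varepsilon=0$ gives the formula.

For (iii), let $Z\in\mathcal Z_N(x)$ finance the plan, and let $R_t=Z_t-\sum_{t_i\le t}\gamma_i\ge0$. For small $|\varepsilon|$ put
$$Z^\varepsilon_t=R_t(1+\varepsilon Y_t)+\sum_{t_i\le t}\gamma_i(1+\varepsilon Y_{t_i})\ge0 .$$
Since $\langle Z,Y\rangle=0$, we have $dZ^\varepsilon=(1+\varepsilon Y)\,dZ+\varepsilon R_-\,dY$. So $Z^\varepsilon\in\mathcal Z(x)$, and the plan with payments $c_i(1+\varepsilon Y_{t_i})$ is feasible. Differentiating at $\varepsilon=0$ gives $\sum_iE[(1+\partial_ig(\ell))Y_{t_i}]=0$. Since $EY_{t_i}=0$, this is (iii). ∎

Our construction uses several payments at one date. The next lemma shows that separation need only be assumed for distinct dates.

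**Lemma 5** *Fix $g$ and $x$. If $\Psi^*(\mathbf t)=\Psi^*_N(\mathbf t)$ whenever the dates are distinct, then the same holds for all dates.*

**Proof** Choose distinct dates $0<t^n_i\le t_i$ with $t_i^n\to t_i$. A vector $\gamma$ that defines a fund plan for $\mathbf t^n$ also defines one for $\mathbf t$. Its two objective values differ by at most $\sum_iE|X_{t_i}-X_{t_i^n}|\to0$. Hence $\limsup\Psi^*_N(\mathbf t^n)\le\Psi^*_N(\mathbf t)$.

It remains to show that $\liminf\Psi^*(\mathbf t^n)\ge\Psi^*(\mathbf t)$. Let $\gamma$ be optimal for $\mathbf t$ and financed by $Z$. The continuous processes
$$D^n_t=\sum_{i:\,t_i^n\le t}\big(E_{t_i^n}\gamma_i-E_t\gamma_i\big)$$
tend to zero uniformly, a.s. For $h>0$ let $\tau_n$ be the first time $D^n$ reaches $h$, capped at $T$. Put $\gamma^n_i=\mathbf 1_{\{t_i^n\le\tau_n\}}E_{t_i^n}\gamma_i$. Then $\gamma^n\to\gamma$ a.s., and $\sum_i\gamma_i^n\le Z_{\tau_n}+h$ by (1).

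So the payments $\lambda(\gamma_i^n+h)$, with $\lambda=x/(x+(k+1)h)$, are feasible from $x$ at the dates $\mathbf t^n$. Fatou's lemma and monotonicity give $\liminf\Psi^*(\mathbf t^n)\ge\Psi_{\mathbf t}(\lambda\gamma)$. Let $h\downarrow0$. ∎

### 4.2 Recording forecasts in the payments

Nested forecasts are conveniently indexed by trees. Fix dates $t_1,\dots,t_k\in(0,T]$ and put $\mathbf X=(X_{t_1},\dots,X_{t_k})$. Take a finite tree with a root $o$. Attach a function $f_v\in C_b^2(\mathbb R^k)$ to each vertex $v$ and a date $s_e\in(0,T]$ to each edge $e$. For an edge $e=\{u,v\}$ define, recursively from the leaves,
$$\kappa_{u\to v}=E_{s_e}\Big[f_u(\mathbf X)\prod_{w\sim u,\ w\ne v}\kappa_{w\to u}\Big],\qquad \xi_v=f_v(\mathbf X)\prod_{u\sim v}\kappa_{u\to v}.$$
We call $\xi=\xi_o$ a *tree variable*.

Given $Y\in\mathcal Y$, let $\mathbf Y=(Y_{t_1},\dots,Y_{t_k})$. Replace $\mathbf X$ by $\mathbf X+h\mathbf Y$ throughout the recursion, and let $\dot\xi$ be the derivative of $\xi$ at $h=0$. Both $\xi$ and $\dot\xi$ are bounded.

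For adjacent $u$ and $v$ we have $E\xi_v=E[\kappa_{u\to v}\kappa_{v\to u}]=E\xi_u$. So $E\xi$ does not depend on the choice of root. It is also multilinear in the variables $f_v(\mathbf X)$. Writing $\dot f_v=\nabla f_v(\mathbf X)\cdot\mathbf Y$, we obtain
$$E\dot\xi=\sum_vE\Big[\dot f_v\prod_{u\sim v}\kappa_{u\to v}\Big].\tag{8}$$

**Proposition 4** *Suppose that, for some $\delta\in(0,1/4]$, every $g$-agent with $\|g\|\le\delta$ and distinct dates has a fund plan as her optimum. Then $E\dot\xi=0$ for every tree and every $Y\in\mathcal Y$.*

**Proof** By Lemma 5 the hypothesis also holds for repeated dates.

*Step 1: an auxiliary fixed point.* Choose $\chi\in C_b^2(\mathbb R)$ with $\chi(y)=y$ on $[-1,1]$. Introduce a real variable $q_e$ for each edge and a parameter $\varepsilon_v$ for each vertex, and put
$$G(z,q)=\sum_v\varepsilon_vf_v(z)\prod_{e\ni v}\chi(q_e).$$
Take $\varepsilon$ so small that $|\nabla_qG|\le1/2$ and $\|\nabla_q^2G\|\le\delta/2$. By the contraction principle in $L^2$, the system
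$$q_e=E_{s_e}\big[\partial_{q_e}G(\mathbf X,q)\big]\tag{9}$$
has a unique solution $q=q(\varepsilon)$. It satisfies $|q_e|\le1/2$, so $\chi(q_e)=q_e$.

*Step 2: the agent.* Consider payments at $t_1,\dots,t_k$, with logarithms $z=(z_1,\dots,z_k)$. For each edge add two payments at $s_e$, with logarithms $\ell_e^+$ and $\ell_e^-$. Let the initial wealth equal the total number of payments. For $\eta>0$ define
$$g=2\eta^2\,G\Big(z,\Big(\frac{\ell_e^+-\ell_e^-}{2\eta}\Big)_e\Big).$$
Then $\|g\|\le\sup\|\nabla_q^2G\|+O(\eta)\le\delta$ for small $\eta$. Let $z^\eta$ and $q^\eta$ be the two arguments of $G$ at the optimal plan.

By Lemma 4(i), $z^\eta\to\mathbf X$ in probability as $\eta\to0$. Since $\partial g/\partial\ell_e^\pm=\pm\eta\,\partial_{q_e}G$, Lemma 4(ii) reads
$$\tanh(\eta q_e^\eta)=\eta\,E_{s_e}\big[\partial_{q_e}G(z^\eta,q^\eta)\big].$$
Thus $q_e^\eta=E_{s_e}[\partial_{q_e}G(z^\eta,q^\eta)]+O(\eta^2)$, uniformly in $\omega$. Subtracting (9) gives
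$$\|q^\eta-q\|_{L^2}\le\tfrac12\|q^\eta-q\|_{L^2}+\|\nabla_qG(z^\eta,q)-\nabla_qG(\mathbf X,q)\|_{L^2}+O(\eta^2),$$
so $q^\eta\to q$ in $L^2$.

In Lemma 4(iii) the terms of $\ell_e^+$ and $\ell_e^-$ cancel, because they belong to the same date. What remains is $E[\nabla_zG(z^\eta,q^\eta)\cdot\mathbf Y]=0$. Letting $\eta\to0$, we obtain
$$\sum_v\varepsilon_v\,E\Big[\dot f_v\prod_{e\ni v}q_e(\varepsilon)\Big]=0\quad\text{for all small }\varepsilon.\tag{10}$$

*Step 3: one Taylor coefficient.* For $e=\{u,v\}$, equation (9) is
$$q_e=E_{s_e}\Big[\varepsilon_uf_u(\mathbf X)\prod_{e'\ni u,\ e'\ne e}q_{e'}+\varepsilon_vf_v(\mathbf X)\prod_{e'\ni v,\ e'\ne e}q_{e'}\Big].\tag{11}$$
This is a polynomial system in $L^\infty$ whose right side vanishes at $\varepsilon=0$. By the implicit function theorem and uniqueness in (9), $q(\varepsilon)$ is analytic near $0$ with values in $L^\infty$.

We compute its power series modulo the ideal generated by the squares $\varepsilon_v^2$. Equation (11) determines this series degree by degree. Let $\varepsilon^{u|v}$ be the product of the $\varepsilon_w$ over the component containing $u$ after the edge $\{u,v\}$ is deleted. Then
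$$q_{\{u,v\}}\equiv\varepsilon^{u|v}\kappa_{u\to v}+\varepsilon^{v|u}\kappa_{v\to u}.\tag{12}$$
To verify this, substitute (12) into the right side of (11). In a factor $q_{\{w,u\}}$ multiplied by $\varepsilon_u$, the term with $\varepsilon^{u|w}$ drops out, since it already contains $\varepsilon_u$. The surviving terms give (12), because $\varepsilon_u\prod_{w\sim u,\,w\ne v}\varepsilon^{w|u}=\varepsilon^{u|v}$.

The same cancellation yields
$$\varepsilon_v\prod_{e\ni v}q_e\equiv\Big(\prod_w\varepsilon_w\Big)\prod_{u\sim v}\kappa_{u\to v}.$$
Hence the coefficient of $\prod_w\varepsilon_w$ in (10) is the right side of (8), and it must vanish. ∎

### 4.3 From the identities to the condition

The identities say that adding $hY$ to $\log N$ has no first-order effect on the mean of any nested forecast. They involve only gradients, so they do not give (A) directly. We apply them to quantities that are themselves unaffected to first order, such as the drift and the quadratic variation of $\log N$.

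**Proposition 5** *If $E\dot\xi=0$ for every tree and every $Y\in\mathcal Y$, then (A) holds.*

**Proof** Fix $Y\in\mathcal Y$. Let $\mathcal D_Y$ be the closure in $L^1\times L^1$ of the linear span of the pairs $(\xi,\dot\xi)$ given by trees. We use the same notation for a general element of $\mathcal D_Y$, without claiming that $\xi$ determines $\dot\xi$. The following rules hold.

1. We have $(1,0)\in\mathcal D_Y$, and $E\dot\xi=0$ for every pair in $\mathcal D_Y$.

2. If $(\xi,\dot\xi)\in\mathcal D_Y$, then $(E_t\xi,E_t\dot\xi)\in\mathcal D_Y$. For a tree and $t>0$, attach a new root with $f=1$ by an edge with date $t$. For $t=0$ use rule 1.

3. If $(\xi_j,\dot\xi_j)\in\mathcal D_Y$ for $j\le p$, and $f\in C^1(\mathbb R^p)$ has bounded gradient, then $\big(f(\xi),\sum_j\partial_jf(\xi)\dot\xi_j\big)\in\mathcal D_Y$. Indeed, merging the roots of two trees multiplies their variables and obeys the product rule. So on the span of the tree pairs the rule holds for polynomials. It extends to $f$ by $C^1$ approximation on compact sets, and then passes to $L^1$ limits.

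4. If $(\xi,\dot\xi)$ and $(\zeta,\dot\zeta)$ lie in $\mathcal D_Y$ and all four variables are in $L^2$, then $(\xi\zeta,\xi\dot\zeta+\zeta\dot\xi)\in\mathcal D_Y$. This follows from rule 3 by smooth truncation and dominated convergence.

Smooth truncation also gives $(X_t,Y_t)\in\mathcal D_Y$. Apply rule 2 to the sums in (2). As $Y$ is a martingale, we get
$$(A_t,0)\in\mathcal D_Y,\qquad (M_t,Y_t)\in\mathcal D_Y.\tag{13}$$
Realised covariations of continuous square-integrable martingales converge in $L^1$ to their brackets. Rule 4 therefore gives $(\langle M\rangle_t,2\langle M,Y\rangle_t)\in\mathcal D_Y$, that is,
$$(\langle M\rangle_t,0)\in\mathcal D_Y.\tag{14}$$

Now let
$$\mathcal K=\{\xi\in L^1:\ (\xi,0)\in\mathcal D_Y\text{ for every }Y\in\mathcal Y\}.$$
This is a closed subspace containing the constants. By rule 3 and closedness, it contains $|\xi|$ whenever it contains $\xi$. A closed vector sublattice of $L^1$ containing the constants equals $L^1(\mathcal I)$ for some $\sigma$-field $\mathcal I$ (Douglas 1965). By rule 2, $\mathcal I$ is stable. By (13) and (14), it satisfies (a) of Proposition 3.

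Let $\xi\in L^2(\mathcal I)$. Apply rule 4 to the increments of the pairs $(F^\xi_t,0)$ and $(M_t,Y_t)$, sum, and pass to the limit. We obtain
$$\big(\langle F^\xi,M\rangle_t,\ \langle F^\xi,Y\rangle_t\big)\in\mathcal D_Y\quad\text{for every }Y\in\mathcal Y.\tag{15}$$
By rule 1, $E[\xi Y_T]=E\langle F^\xi,Y\rangle_T=0$ for every $Y$. So $\xi$ is aligned, which is (c). Lemma 2 now shows that the second entry in (15) vanishes for every $Y$. Hence $\langle F^\xi,M\rangle_t\in\mathcal K$, which is (b). Proposition 3 gives (A). ∎

## 5 Mutual Fund Theorem

**Theorem 1** *In the market of Section 2, under Assumptions 1 and 2, the following are equivalent.*

(i) *Condition (A) holds.*

(ii) *For every $x>0$ and every plan $c$ feasible from $x$, $E[c\mid\mathcal H]$ is a fund plan from $x$.*

(iii) *For every $x>0$, every plan $c$ feasible from $x$, and every $\mathcal H$-measurable random vector $\beta$, there are fund plans $c^n$ from $x$, with the same dates, such that $(c^n,\beta)\to(c,\beta)$ in law.*

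(iv) *For some $\delta\in(0,1/4]$, the optimal plan of every $g$-agent with $\|g\|\le\delta$ and finitely many distinct deterministic dates is a fund plan.*

(v) *For some $\delta\in(0,1/4]$, the optimal plan of every $g$-agent with $\|g\|\le\delta$ and a single payment is a fund plan, whenever the payment date is an $\mathcal H$-measurable stopping time taking at most two values, both in $(0,T]$.*

**Proof** Propositions 1 and 2 show that (i) implies (ii) and (iii). Propositions 4 and 5 show that (iv) implies (i).

*(ii) implies (iv) and (v).* By Jensen's inequality, $E[c\mid\mathcal H]$ is at least as good as $c$ for a $g$-agent. By uniqueness her optimal plan equals its conditional expectation, so it is a fund plan. A payment $c$ at a time $\tau$ with values $s$ and $t$ is the plan $(c\mathbf 1_{\{\tau=s\}},c\mathbf 1_{\{\tau=t\}})$. Conditioning preserves this form when $\tau$ is $\mathcal H$-measurable, so the argument covers (v) too.

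*(iii) implies (iv).* Let $c$ be optimal, and let $c^n\to c$ in law be fund plans. Put $c^0_i=xN_{t_i}/k$. For $0<h<1$ and $K>0$, the fund plans $\tilde c^n=(1-h)c^n+hc^0$ satisfy, by monotonicity,
$$U_g(\tilde c^n)\ge\max\{U_g((1-h)c^n),-K\}-\big(U_g(hc^0)+K\big)^-.$$
The first term on the right is a continuous function of $c^n$ that is bounded below, and $U_g(hc^0)$ is integrable. Take expectations, and let $n\to\infty$, then $K\to\infty$, then $h\downarrow0$. We get $\Psi^*_N\ge\Psi^*$, and Lemma 4 applies.

*(v) implies (i).* Take $x=1$, and take $g=\eta\sin$ and $g=\eta\cos$ in turn. Letting $\eta\to0$ in Lemma 4(i) and (iii) gives
$$E\big[e^{\mathrm iX_\tau}Y_\tau\big]=0\tag{16}$$
for every $Y\in\mathcal Y$ and every $\tau$ as in (v). Put $\bar Y_t=E[Y_t\mid\mathcal H]$, a bounded martingale. For $0<s<t$ and $H\in\mathcal H\cap\mathcal F_s$, compare $\tau\equiv t$ with $\tau=s\mathbf 1_H+t\mathbf 1_{H^c}$ in (16). This shows that $e^{\mathrm iX}\bar Y$ is a martingale for $(\mathcal H\cap\mathcal F_t)$. By stability it is also one for $(\mathcal F_t)$. Its drift is
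$$e^{\mathrm iX}\Big(-\tfrac12\bar Y\,d\langle M\rangle+\mathrm i\big(\bar Y\,dA+d\langle M,\bar Y\rangle\big)\Big).$$
The expression in parentheses must vanish, and its real part gives $\bar Y|\theta|^2=0$ almost everywhere. By Assumption 2 and continuity, $\bar Y_T=0$. This is (A). ∎

Nothing is lost by naming the fund in advance. The logarithmic agent with one payment at $T$ chooses $xN_T$, and the only $Z\in\mathcal Z(x)$ with $Z_T\ge x$ is the constant one. Her volatility vector is therefore $V\theta\ne0$. Any single fund that serves her must have volatility parallel to $\theta$.

**Corollary 1** *Let Assumptions 1 and 2 hold, and let $J$ be a criterion on plans with given dates.*

(a) *Suppose (A) holds. Suppose also that, for some $\mathcal H$-measurable $\beta$, we have $\liminf J(c^n)\ge J(c)$ whenever $(c^n,\beta)\to(c,\beta)$ in law. Then $J$ has the same supremum over fund plans from $x$ as over all plans feasible from $x$.*

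(b) *Suppose (A) holds and $J$ is risk-averse, in the sense that $J(E[c\mid\mathcal H])\ge J(c)$ for all feasible $c$. If an optimal plan exists, then some fund plan is optimal. If the inequality is strict whenever $E[c\mid\mathcal H]\ne c$, then every optimal plan is a fund plan.*

(c) *Suppose (A) fails. Then for every $\delta\in(0,1/4]$, some $g$-agent with $\|g\|\le\delta$ and distinct deterministic dates is strictly worse off when confined to fund plans.*

**Proof** Use parts (iii), (ii) and (iv) of Theorem 1 respectively, the last together with Lemma 4. ∎

Part (a) covers the criteria $\int_0^\infty w(P(u(c)>y))\,dy$ with $u\ge0$ continuous and $w\ge0$ continuous and non-decreasing. These are lower semicontinuous by the portmanteau theorem and Fatou's lemma, and they include Yaari's dual model. It also covers prospect theory with continuous utilities and distortions and a bounded $\mathcal H$-measurable reference point, since losses are then bounded. For goal reaching with an $\mathcal H$-measurable goal $\beta>0$, we have $\liminf P(\lambda c^n\ge\beta)\ge P(c\ge\beta)$ for every $\lambda>1$. So any extra initial capital lets the fund match the value of the full market.

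By Theorem 1(ii), under (A) every feasible $\mathcal H$-measurable plan is itself a fund plan. The optimal cash flows in He and Zhou's deterministic market are functions of $N_T$. This recovers their attainability statement in the unconstrained, non-negative case with $\theta\ne0$.

**Example 1** (Markets that satisfy the condition.) If $r$ and $|\theta|$ are deterministic, Proposition 3 applies with $\mathcal I$ trivial. If they are adapted to coordinates of $W$ on which no stock loads, it applies with $\mathcal I$ generated by those coordinates.

For a case that is neither independent nor weakly complete, let $d=m+1$, $\sigma=(I_m,0)$ and $r=0$. Let $u$ be any progressively measurable unit vector in $\mathbb R^m\times\{0\}$. For $0<|\varrho|<1$ put
$$dQ=-Q\,dt+\varrho\,u^\top dW+\sqrt{1-\varrho^2}\,dW^d,\qquad Q_0=0,\qquad\theta=f(Q)u,$$
where $f\in C^2_b$ is positive with $f'>0$. Then $B=\int u^\top dW$, and $(B,W^d)$ is a planar Brownian motion. By martingale representation for this Brownian motion, $\mathcal I=\sigma(B,W^d)$ satisfies Proposition 3. Hence (A) holds.

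Weak completeness would force the forecast of every square-integrable function of $N_T$ to have its integrand in $L$. But $E_tX_T=X_t+\frac12\int_t^TE_t[f(Q_s)^2]\,ds$ has a strictly positive loading on $W^d$ for $t<T$. So this market is not weakly complete.

**Example 2** (No fixed order of forecasts suffices.) Fix $j\ge1$. Let $d=3$, $\sigma=(I_2,0)$, $r=0$ and $T=2j+2$. Put $\epsilon_j=\operatorname{sgn}W^2_1$. Starting at time $1$, assign the next two unit intervals to each of $i=j-1,\dots,0$ in turn. The sign $\epsilon_{i+1}$ selects one of the two. Let $\omega_i$ be the path of increments of $W^3$ on the selected interval, and let $\epsilon_i=\operatorname{sgn}\omega_i(1)$. Finally, let $\theta=(1,0,0)$ until $T-1$ and $\theta=(2+\epsilon_0,0,0)$ afterwards. A variable is aligned exactly when its forecast does not load on $W^2$.

Consider exponentials of integrals of deterministic step functions against $W^1,\omega_0,\dots,\omega_{j-1}$. Each is a constant multiple of a stochastic exponential driven by $W^1$ and $W^3$, because its total quadratic variation is deterministic. It follows that these paths are independent Brownian motions, and that all their square-integrable functionals are aligned. Adding an integral against $W^2$ shows that they are also independent of $W^2$.

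The portion of $\omega_i$ observed by time $t$ is determined by $t$ and $\epsilon_{i+1}$, and the remainder is a fresh Brownian motion. By induction,
$$\mathcal H_i\subset\sigma(W^1,\omega_0,\dots,\omega_{i-1},\epsilon_i),\qquad 0\le i\le j .$$
So all of $L^2(\mathcal H_{j-1})$ is aligned.

On the other hand, $\epsilon_0$ is read from the quadratic variation of $\log N$. The forecast of $\epsilon_i$ moves only on the interval selected by $\epsilon_{i+1}$, so it reveals $\epsilon_{i+1}$. Thus $\epsilon_j$ is $\mathcal H_j$-measurable. It is not aligned, and (A) fails.

Here the second stock earns no premium and is independent of the entire path of the fund. It only carries news about when other news will arrive. By Corollary 1(c), some risk-averse agent nevertheless strictly gains from trading it.

**Example 3** (One fixed horizon is not enough for the converse.) Let $d=2$, $\sigma=I_2$, $r=0$, $T=3$ and $\epsilon=\operatorname{sgn}W^2_1$. Let $\theta$ point along the first axis, with $|\theta|^2$ equal to $1$, $1+\epsilon/2$ and $1-\epsilon/2$ on the three unit intervals. Then $\epsilon$ is $\mathcal H_0$-measurable and not aligned, so (A) fails.

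However, $\langle M\rangle_3=3$, as in the setting of Dokuchaev and Haussmann (2001). The forecast of an integrable function of $N_3$ is then a function of $(M_t,\langle M\rangle_t)$, and it is an integral against $B$. So bounded options on $N_3$ are replicated with the fund. By Schachermayer, Sîrbu and Taflin (2009, Theorem 3.1), this replicability gives separation for terminal utilities that satisfy the Inada and asymptotic elasticity conditions and have finite value. These include all $g$-agents with one payment at $T=3$.

## 6 Conclusions

For unconstrained Brownian markets satisfying Assumptions 1 and 2, the deterministic opportunity set in the mutual fund theorem can be replaced by an exact condition. No traded risk outside the fund may carry news about the fund, about forecasts of the fund, or about forecasts of any higher order. Under this condition, risk-averse agents and agents with lower semicontinuous behavioural criteria lose no value by sharing one fund. Without it, separation already fails among agents arbitrarily close to the logarithmic one, once several payment dates are allowed.

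Two questions are not settled here. One is the exact condition under cone constraints, where the two-sided perturbations in Lemma 4 may be infeasible. The other is an equally explicit condition for one fixed horizon, which by Example 3 must be strictly weaker than (A).
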